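# EQUATIONS FOR THE CENTRAL PATH OF A DEGENERATE LINEAR PROGRAM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The degree and prime ideal of the central path are known when the right hand side and the cost vector are generic. We study all bounded, strictly feasible linear programs with non-constant cost and $d$ independent equality constraints. For each of them we determine the degree and vanishing ideal of the central curve, which has the Zariski closure of the central path as a component. The two curves coincide for every right hand side once the cost is general. With no genericity at all, the prime ideal of the central path is generated in degree at most $\max(d+1,2d-2)$. This bound is attained for every $d$.

## 1. Introduction

Let $A$ be a real $d\times n$ matrix of rank $d$, and consider the linear program

$$\text{Maximize } \mathbf c^T\mathbf x \text{ subject to } A\mathbf x=\mathbf b \text{ and } \mathbf x\ge 0. \tag{1}$$

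Our *standing assumptions* are that the feasible region $P$ is bounded, that it contains a strictly positive point, and that $\mathbf c$ is not in the row space of $A$. They imply that $\mathbf b\ne0$ and that $A$ has no zero column.

For $\mu>0$, the function $\mathbf c^T\mathbf x+\mu\sum_i\log x_i$ has a unique maximizer on $P$. These maximizers form a non-constant analytic arc, the *central path*. Its Zariski closure $Z$ is an irreducible curve. Write $\mathbf x^{-1}=(1/x_1,\dots,1/x_n)$, and let $\hat A$ be the matrix $A$ with the extra row $\mathbf c^T$. By Lagrange multipliers, the central path lies in

$$C^\circ=\{\mathbf x\in(\mathbb C^*)^n : A\mathbf x=\mathbf b \text{ and } \mathbf x^{-1}\text{ is in the row space of }\hat A\}.$$

We call the closure $C$ of $C^\circ$ the *central curve*. It may be reducible, and $Z$ is one of its components.

Bayer and Lagarias [1, §11] asked for the equations of the central path. Let $I_{A,\mathbf b}$ be the ideal generated by the entries of $A\mathbf x-\mathbf b$. Let $J_{A,\mathbf c}$ be generated by the *circuit polynomials*

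$$\sum_{i\in\operatorname{supp}(v)}v_i\prod_{j\in \operatorname{supp}(v)\setminus i}x_j, \tag{2}$$

where $v$ ranges over the non-zero vectors of minimal support in $\ker\hat A$. These have degree at most $d+1$. The following answer appears in the notes of De Loera and Sturmfels [6] and, in final form, in their paper with Vinzant [7].

**Theorem 1** ([6, 7])**.** *If $\mathbf b$ and $\mathbf c$ are generic, then $Z=C$, and its prime ideal is $I_{A,\mathbf b}+J_{A,\mathbf c}$. Its degree is the Möbius number of the matroid of $\hat A$. This is at most $\binom{n-1}{d}$, with equality for generic $A$.*

Hoşten, Shankar and Torres [10] studied the degree for generic quadratic and semidefinite programs. For plane curves, special data are allowed in [7, §2]. In general, special data cause two difficulties. The ideal $I_{A,\mathbf b}+J_{A,\mathbf c}$ can acquire components inside the coordinate hyperplanes, and $C$ itself can split. Betti, Borovik and Telen [2] describe the analogous boundary solutions of the zero-dimensional scattering equations.

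We address both difficulties. Section 2 shows the first one in the assignment problem. In Section 3 we find the degree and the vanishing ideal of $C$ for all $\mathbf b$ and $\mathbf c$, and we give explicit polynomials that remove the extra curves (Theorem 6). For every $\mathbf b$ and general $\mathbf c$, this yields the degree and prime ideal of the central path (Corollary 7). Section 4 contains our main result, which needs only the standing assumptions: the prime ideal of $Z$ is generated in degree at most $\max(d+1,2d-2)$ (Theorem 9). By comparison, the general bound for irreducible curves [9] grows with $\deg Z$, which can be exponential in $d$. Section 5 shows that our bound is sharp for every $d$. We do not classify the data for which $C$ splits. For such data we obtain the ideal and degree of $Z$ by linear algebra (Corollary 10), not by a closed formula.

## 2. Nine Extra Lines in the Assignment Problem

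Let $P$ be the polytope of doubly stochastic $3\times3$ matrices $(x_{ij})$, so $n=9$ and $d=5$, and let $\mathbf c$ be general. The matrices

$$\mathbf p(s)=\begin{pmatrix}1&0&0\\0&s&1-s\\0&1-s&s\end{pmatrix}$$

form a line with support $\sigma=\{11,22,23,32,33\}$. The columns of $\hat A$ indexed by $\sigma$ are independent, and their span contains no other column. Every circuit therefore has at least two elements outside $\sigma$, and all polynomials (2) vanish on the line. By symmetry, the variety of $I_{A,\mathbf b}+J_{A,\mathbf c}$ contains nine such lines. None is a component of $C$.

To remove this line, take $\mathbf x\in C^\circ$ and choose $s$ so that $\mathbf p(s)$ has the same cost as $\mathbf x$:

$$s=\frac{\mathbf c^T\mathbf x-c_{11}-c_{23}-c_{32}}{c_{22}+c_{33}-c_{23}-c_{32}}.$$

Then $\mathbf x-\mathbf p(s)$ lies in $\ker\hat A$, so it is orthogonal to $\mathbf x^{-1}$. Hence the quintic

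$$x_{11}x_{22}x_{23}x_{32}x_{33}\left(9-\frac1{x_{11}}-\frac s{x_{22}}-\frac s{x_{33}}-\frac{1-s}{x_{23}}-\frac{1-s}{x_{32}}\right)$$

vanishes on $C$. It does not vanish on the line, where the bracket equals $9-5$. By the results of the next section, these nine quintics and $I_{A,\mathbf b}+J_{A,\mathbf c}$ cut out $Z$.

The nine hyperplanes $x_{ij}=0$ in the affine span of $P$ have characteristic polynomial $\chi(q)=q^4-9q^3+36q^2-69q+51$. Corollary 7 gives $\deg Z=\chi(0)-\chi(1)=41$. For generic row and column sums the degree is $50$.

## 3. The Ideal of the Central Curve

Let $\mathbf a_1,\dots,\mathbf a_n\in\mathbb R^{d+1}$ be the columns of $\hat A$, and let $M$ be their matroid. Put $R=\mathbb C[\mathbf x]/J_{A,\mathbf c}$ and $x_\sigma=\prod_{i\in\sigma}x_i$. As in [6], the variety of $J_{A,\mathbf c}$ is called the *central sheet*.

**Proposition 2** (Proudfoot and Speyer [12])**.** *The substitution $x_i=1/\langle\mathbf a_i,\mathbf y\rangle$ embeds $R$ in $\mathbb C(y_1,\dots,y_{d+1})$. The ring $R$ is Cohen–Macaulay of dimension $d+1$. Its Hilbert series is $h(q)/(1-q)^{d+1}$, where $\deg h\le d$ and $\nu=h(1)$ is the number of bases of $M$ that contain no broken circuit.*

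A broken circuit is a circuit with its least element removed, and $\nu$ is the Möbius number in Theorem 1. If $\sigma$ is a basis of $M$ and $\mathbf a_j=\sum_{i\in\sigma}\alpha_i\mathbf a_i$, then

$$x_\sigma/x_j=\sum_{i\in\sigma}\alpha_i\,x_{\sigma\setminus i}\ \in R. \tag{3}$$

Likewise $x_\sigma y_k\in R$ for all $k$. We write $\mathbf z=\hat A\mathbf x$ and

$$\Delta(\mathbf p,\mathbf q)=\det\big(\hat A\operatorname{diag}(p_iq_i)\hat A^T\big)=\sum_{\sigma\text{ basis of }M}\det(\hat A_\sigma)^2\,p_\sigma q_\sigma. \tag{4}$$

The *torus* is $(\mathbb C^*)^n$. A *region* of a real affine subspace is a non-empty intersection with an open orthant. The *analytic center* of a bounded region is the maximizer of $\sum\log|x_i|$ on it.

The next two lemmas are essentially known. Lemma 3(c) is due to Varchenko [13], and 3(d) is a form of the orthogonality in [14] and [11]. Lemma 4 expresses the Ulrich property found by Kummer and Vinzant [11]. Our proof of it differentiates the $x_\sigma$, as Brion and Vergne do in [3].

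**Lemma 3.**

(a) *If $\mathbf p$ lies on the central sheet and has support $F$, then some $\mathbf y$ satisfies $\langle\mathbf a_i,\mathbf y\rangle=1/p_i$ for all $i\in F$. Consequently $\langle\hat A\mathbf p,\mathbf y\rangle=|F|$.*

(b) *$R$ is a free $\mathbb C[\mathbf z]$-module of rank $\nu$, with a basis in degrees at most $d$.*

(c) *For real $\mathbf w$, the torus points of the sheet with $\mathbf z=\mathbf w$ are the analytic centers of the bounded regions of $\{\hat A\mathbf x=\mathbf w\}$. The map $\mathbf z$ is étale at these points.*

(d) *If $\mathbf p\neq\mathbf q$ are torus points of the sheet with $\hat A\mathbf p=\hat A\mathbf q$, then $\Delta(\mathbf p,\mathbf q)=0$. For real $\mathbf p$ in the torus, $\Delta(\mathbf p,\mathbf p)>0$.*

*Proof.* Part (a) is the vanishing of (2) for the circuits inside $F$. It shows that $\mathbf z$ vanishes only at the origin of the sheet, so (b) follows from Proposition 2.

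In (c), the vector $\operatorname{Im}\mathbf p$ is in the kernel of $\hat A$ and $\operatorname{Im}\mathbf p^{-1}$ is in its row space. Their inner product is $-\sum(\operatorname{Im}p_i)^2/|p_i|^2$, so $\mathbf p$ is real. The points in question are thus the real critical points of $\sum\log|x_i|$. This function is strictly concave on each region, and it attains a maximum exactly on the bounded ones. In the coordinates $\mathbf y$, the Jacobian determinant of $\mathbf z$ is $\pm\Delta(\mathbf p,\mathbf p)$, and $\Delta(\mathbf p,\mathbf p)>0$ by (4).

For (d), write $\mathbf p^{-1}-\mathbf q^{-1}=\hat A^T\mathbf v$ with $\mathbf v\ne0$. The matrix in (4) sends $\mathbf v$ to $\hat A(\mathbf q-\mathbf p)=0$. ∎

Proposition 2 and Lemma 3 apply to any real matrix of full row rank without zero columns.

**Lemma 4.** *Let $F\subseteq\{1,\dots,n\}$, let $\sigma$ be a basis of $F$ in $M$, and let $j\in F$. Put $\mathbf z^F=\sum_{i\in F}x_i\mathbf a_i$. Then $x_jx_\sigma=\sum_{\sigma'}L_{\sigma'}(\mathbf z^F)\,x_{\sigma'}$ in $R$, where $\sigma'$ runs over the bases of $F$ and the $L_{\sigma'}$ are linear forms.*

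*Proof.* Passing to the span of the vectors indexed by $F$, we may assume that $F$ is the whole ground set. Let $W$ be the span of the monomials $x_\sigma$ of all bases, and let $W'$ be the span of all products $x_jx_\sigma$.

Multiplying (3) by $x_j$ expresses $x_\sigma$ through bases that contain $j$. This eliminates broken circuits, so $\dim W\le\nu$. It also shows that $W'$ is spanned by the $x_jx_\sigma$ with $j\in\sigma$. Such a product is a directional derivative of $x_\sigma$ with respect to $\mathbf y$. Hence $\dim W'\le(d+1)\nu$.

For general real $\mathbf w$, the fiber $\mathbf z=\mathbf w$ consists of $\nu$ real torus points. By Lemma 3(d), the elements $\Delta(\,\cdot\,,\mathbf q)$ of $W$ span all functions on that fiber. So $\dim W=\nu$, and restriction to the fiber is injective on $W$. Suppose $\sum z_k\phi_k=0$ with $\phi_k\in W$. Then $\sum w_k\phi_k=0$ for general real $\mathbf w$, so all $\phi_k$ vanish. Thus $\sum_k z_kW\subseteq W'$ has dimension $(d+1)\nu$ and equals $W'$. ∎

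We now homogenize. Put $t=\mathbf c^T\mathbf x$ and

$$S=\mathbb C[x_0,\mathbf x]/\langle A\mathbf x-x_0\mathbf b\rangle,\qquad Q=S/J_{A,\mathbf c}S,\qquad T=\mathbb C[x_0,t].$$

Then $\mathbb P=\operatorname{Proj}S$ is a projective space of dimension $n-d$. Since $\mathbf b\neq0$, the forms $x_1,\dots,x_n$ span $S_1$. We keep the letters $C$ and $Z$ for the closures in $\mathbb P$. With $\mathbf w=(x_0\mathbf b,t)$ we have $Q=R[x_0,t]/\langle\mathbf z-\mathbf w\rangle$. By Lemma 3(b), $Q$ is free over $T$, with a basis in degrees at most $d$. Hence $X=\operatorname{Proj}Q$ is a Cohen–Macaulay curve of degree $\nu$, and $\pi=(x_0:t)$ is a finite map $X\to\mathbb P^1$.

The curve $C$ is the union of those components of $X$ that meet the torus. Let $\beta$ be the number of bounded regions of the level set $\{A\mathbf x=\mathbf b,\ \mathbf c^T\mathbf x=t\}$ for general real $t$. By Zaslavsky's theorem [15] and matroid duality, $\beta$ is the beta invariant of the column matroid of

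$$\begin{pmatrix}A&\mathbf b\\ \mathbf c^T&t\end{pmatrix}, \tag{5}$$

with $t$ an indeterminate. Over a general real $t$, all points of $C$ lie in the torus. By Lemma 3(c) there are $\beta$ of them, and $\pi:X\to\mathbb P^1$ is étale at each. Therefore

$$\deg C=\beta,\quad\text{and } X \text{ is reduced at the generic points of } C. \tag{6}$$

Next we generalize the quintics of Section 2. Call an independent set $\sigma$ of $M$ *admissible* if its span contains both $(\mathbf b,0)$ and $(\mathbf 0,1)$. There are then unique linear forms $\lambda_i^\sigma\in T$ with $\sum_{i\in\sigma}\lambda^\sigma_i\mathbf a_i=\mathbf w$. We define

$$g_\sigma=n\,x_\sigma-\sum_{i\in\sigma}\lambda_i^\sigma\,x_{\sigma\setminus i}. \tag{7}$$

Let $\mathcal H$ be the arrangement cut out on $\{A\mathbf x=\mathbf b\}$ by the coordinate hyperplanes. Its *lines* are its one-dimensional flats. The minimal admissible sets are the supports of the lines on which the cost is not constant, and $\lambda^\sigma$ parametrizes such a line by its cost. We call the corresponding $g_\sigma$ the *line polynomials*. Every other $g_\sigma$ is a monomial multiple of one of these. They are explicit instances of the principle that logarithmic vector fields give equations for critical sets; see [5].

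Let $\mathfrak c\subset Q$ be the radical ideal of $C$, and let $\mathfrak k\subset Q$ be the ideal generated by all $g_\sigma$. Fix a set $B$ indexing $d$ independent columns of $A$.

**Lemma 5.**

(a) *We have $x_B\mathfrak k=0$ and $\mathfrak k\subseteq\mathfrak c$.*

(b) *The $T$-module $\mathfrak c/\mathfrak k$ is torsion.*

(c) *The $g_\sigma$ with $|\sigma|\le d$ generate $\mathfrak k$ as a $T$-module.*

(d) *The $T$-module $\mathfrak c$ is free, with a basis in degrees at most $d$.*

*Proof.* (a) Since $\langle\mathbf z,\mathbf y\rangle=n$, in $R[x_0,t]$ we have

$$g_\sigma=x_\sigma\big(n-\langle\mathbf w,\mathbf y\rangle\big)=\sum_k x_\sigma y_k\,(z_k-w_k). \tag{8}$$

The span of $\sigma$ contains $(\mathbf 0,1)$, so $B\cup\sigma$ contains a basis of $M$. Thus $x_Bx_\sigma y_k\in R$, and $x_Bg_\sigma=0$ in $Q$. In particular $g_\sigma$ vanishes on $C^\circ$. The same argument shows that $g_\sigma=0$ in $Q$ if $|\sigma|=d+1$.

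(b) It suffices to compare the two ideals at the generic points of $X$. On $C$ both are zero, by (6). Let $\mathbf p$ be a general point of another component, with $x_0=1$, and let $F$ be its support. Then $|F|<n$. The span of $F$ contains $(\mathbf b,t)$ for infinitely many $t$, so any basis $\sigma$ of $F$ is admissible. Lemma 3(a) gives

$$g_\sigma(\mathbf p)=p_\sigma\,(n-|F|)\neq0. \tag{9}$$

So both ideals are the unit ideal there.

(c) We show that the $T$-span of all $g_\sigma$ is closed under multiplication by $x_j$. Let $F$ be the closure of $\sigma$ in $M$. If $j\notin F$, then $x_jg_\sigma=g_{\sigma\cup j}$. If $j\in F$, multiply the identity of Lemma 4 by $n-\langle\mathbf w,\mathbf y\rangle$. All bases of $F$ are admissible, so (8) gives $x_jg_\sigma=\sum L_{\sigma'}(\mathbf z^F)g_{\sigma'}$. In $Q$ we have $\mathbf z^F=\mathbf w-\sum_{l\notin F}x_l\mathbf a_l$, and hence

$$x_jg_\sigma=\sum_{\sigma'}\Big(L_{\sigma'}(\mathbf w)\,g_{\sigma'}-\sum_{l\notin F}L_{\sigma'}(\mathbf a_l)\,g_{\sigma'\cup l}\Big).$$

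The terms indexed by sets of size $d+1$ are zero.

(d) Each component of $C$ maps onto $\mathbb P^1$, so $Q/\mathfrak c$ is torsion-free over $T$. Since $Q$ is free, the depth lemma shows that $\mathfrak c$ is free. Suppose a homogeneous basis element had degree above $d$. By (c), the projection onto its summand would kill $\mathfrak k$, contradicting (b). ∎

We return to affine space by setting $x_0=1$.

**Theorem 6.** *Under the standing assumptions, the following hold for all $\mathbf b$ and $\mathbf c$.*

(a) *The degree of $C$ is the beta invariant $\beta$ of (5), and $\beta\le\nu\le\binom{n-1}{d}$.*

(b) *The vanishing ideal of $C$ is*
$$I(C)=(I_{A,\mathbf b}+J_{A,\mathbf c}):x_B .$$
*It is generated by $I_{A,\mathbf b}$, the circuit polynomials, and polynomials of degree at most $d$.*

(c) *Let $K$ be generated by $I_{A,\mathbf b}$, the circuit polynomials and the line polynomials. Then $K\subseteq I(C)$, and $I(C)/K$ is finite-dimensional. If the cost is non-constant on every line of $\mathcal H$, then the variety of $K$ is exactly $C$.*

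(d) *We have $I(C)=I_{A,\mathbf b}+J_{A,\mathbf c}$ if and only if every line of $\mathcal H$ with non-constant cost has support of size $d+1$.*

*Proof.* Part (a) follows from (6) and $C\subseteq X$.

(b) By Lemma 5(a,b), $x_B\mathfrak c$ is a torsion submodule of the free $T$-module $Q$, so it is zero. Conversely, an element killed by $x_B$ vanishes on $C^\circ$. The degree bound is Lemma 5(d).

(c) By Lemma 5, $I(C)/K$ is a finitely generated torsion $\mathbb C[t]$-module. For the last claim, let $\mathbf p$ be a zero of $K$ outside the torus, with support $F$. If the span of $F$ contained $(\mathbf 0,1)$, then a basis of $F$ would be admissible, contradicting (9). So the cost is constant on the smallest flat of $\mathcal H$ through $\mathbf p$. Every flat of positive dimension contains a line, so $\mathbf p$ is a vertex of $\mathcal H$.

Choose $n-d$ of the $x_i$ that vanish at $\mathbf p$ and form affine coordinates. The coordinate axes are lines of $\mathcal H$, so each coordinate has a non-zero coefficient in the cost. Some orthant therefore meets the level sets $t=\mathbf c^T\mathbf p-\varepsilon$ in simplices that shrink to $\mathbf p$. For general $\varepsilon>0$, the simplex contains a bounded region, and hence a point of $C^\circ$. Thus $\mathbf p\in C$.

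(d) If no admissible set has size at most $d$, then $\mathfrak k=0$, and so $\mathfrak c=0$. Otherwise, let $F$ be the closure of such a set, so that $|F|<n$. A circuit not contained in $F$ has at least two elements outside $F$. Hence the central sheet contains the sheet of $(\mathbf a_i)_{i\in F}$, padded with zeros. By Lemma 3(b), $\mathbf z$ maps the latter onto the span of $F$. So $X$ has a point outside the torus for every $t$, whereas $C$ has only finitely many such points. ∎

We shall twice use the following standard fact. A curve that is irreducible over a subfield $k\subset\mathbb C$ and has a smooth $k$-point is irreducible over $\mathbb C$. Indeed, the Galois group permutes the components transitively and fixes the one through that point.

**Corollary 7.** *Fix any $A$ and $\mathbf b$ satisfying the standing assumptions. For $\mathbf c$ outside a proper algebraic subset of $\mathbb R^n$, we have $Z=C$. The prime ideal of the central path is then given by Theorem 6(b), and $K$ cuts out $Z$ as a set. The degree of $Z$ is $|\chi(0)-\chi(1)|$, where $\chi$ is the characteristic polynomial of $\mathcal H$.*

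*Proof.* Let $\mathcal L$ be the complex row space of $A$. Consider the pairs $(\mathbf x,\mathbf c)$ with $\mathbf x$ in the torus, $A\mathbf x=\mathbf b$, $\mathbf x^{-1}\notin\mathcal L$ and $\mathbf c\in\mathcal L+\mathbb C^*\mathbf x^{-1}$. They form an irreducible variety, defined over the algebraic closure $k$ of $\mathbb Q(A,\mathbf b)$. Its fiber over a real $\mathbf c\notin\mathcal L$ is $C^\circ$ minus finitely many points, by Lemma 3(c) applied to $A$.

If the $c_i$ are algebraically independent over $k$, it follows that $C$ is irreducible over $k(\mathbf c)$. The analytic center of $P$ is a $k$-point of $C^\circ$, and it is smooth by Lemma 3(c). So the generic fiber is geometrically irreducible, and hence so are the fibers over a dense open set.

For general $\mathbf c$, the flats of a general level set correspond to the flats of $\mathcal H$ of positive dimension. Zaslavsky's formula [15] gives $\beta=|\chi(1)-\chi(0)|$. ∎

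## 4. The Prime Ideal of the Central Path

Now let $\mathbf b$ and $\mathbf c$ be arbitrary again. We must separate $Z$ from the other components of $C$. As in linkage theory (see [4]), we use differentials on those components to produce functions that vanish on $Z$. Here this can be done explicitly, by a trace formula of Euler type with kernel $\Delta$.

Let $Y\neq Z$ be a component of $C$, and let $\varphi:\tilde Y\to\mathbb P$ be its normalization. Write $\omega$ for the canonical bundle of $\tilde Y$ and put $H=\varphi^*\mathcal O(1)$. Let $D$ be the smallest divisor on $\tilde Y$ with $D\ge\operatorname{div}(x_i)$ for $i=1,\dots,n$. The line bundle $N=\mathcal O(D)\otimes H^{-1}$ has positive degree. Otherwise all $x_i$ would be proportional on $Y$, and $Y$ would be a point. We set

$$\mathcal G_Y=\varphi_*\big(\omega(2D)\otimes H^{-2d}\big)=\varphi_*\big(\omega\otimes N^2\otimes H^{2-2d}\big).$$

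**Lemma 8.** *There is a map of $\mathcal O_{\mathbb P}$-modules from $\mathcal G_Y$ to the ideal sheaf $\mathcal I_{Z/C}\subset\mathcal O_C$ that is an isomorphism at the generic point of $Y$.*

*Proof.* The form $\tau=x_0\,dt-t\,dx_0$ is a non-zero section of $\omega\otimes H^2$. The polynomial $\Delta(\mathbf x,\mathbf x)$ has degree $2d+2$, and it is non-zero on $Y$ by Lemma 3(c,d). For a local section $\eta$ of $\mathcal G_Y$, let $f_\eta$ be the rational function on $C$ that equals $\Delta(\mathbf x,\mathbf x)\eta/\tau$ on $Y$ and zero on all other components. We need only show that $f_\eta$ is regular.

The affine charts $x_0=1$ and $t=1$ cover $C$. We treat the first, where $\tau=dt$. The second is the same with $x_0$ and $t$ exchanged. Let $\eta$ be a section of $\omega(2D)$ over the chart. The functions $1/x_i$ generate $\mathcal O(D)$ there, so $\eta=\sum_i\eta_i/x_i$ for some sections $\eta_i$ of $\omega(D)$.

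If $\sigma$ is a basis of $M$, then $\operatorname{div}(x_\sigma)\ge D$ by (3). Thus $x_\sigma\eta_i$ is a regular differential. Its trace under the finite map $t$ is regular on the affine line, so it equals $h_{\sigma,i}(t)\,dt$ for a polynomial $h_{\sigma,i}$. By (3) again, the function

$$f=\sum_{i}\sum_\sigma\det(\hat A_\sigma)^2\,h_{\sigma,i}(t)\,\frac{x_\sigma}{x_i}$$

is regular on the whole chart of $C$. At a general point $\mathbf p$ of any component of $C$, formula (4) gives

$$f(\mathbf p)=\sum_i\frac1{p_i}\sum_{\mathbf q\in Y,\ t(\mathbf q)=t(\mathbf p)}\Delta(\mathbf p,\mathbf q)\,\frac{\eta_i}{dt}(\mathbf q).$$

By Lemma 3(d), only $\mathbf q=\mathbf p$ can contribute. Hence $f=f_\eta$. ∎

**Theorem 9.** *For every linear program (1) satisfying the standing assumptions, the prime ideal of the central path is generated by $I_{A,\mathbf b}$, the circuit polynomials, and polynomials of degree at most $\max(d,2d-2)$. In particular, it is generated in degree at most*

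$$\max(d+1,\ 2d-2).$$

*The Hilbert function of $Z\subset\mathbb P$ equals its Hilbert polynomial in all degrees $m\ge2d-2$.*

*Proof.* Let $\mathfrak p\subset Q$ be the prime ideal of $Z$. Let $\mathcal P$ and $\mathcal C$ be the sheaves on $\mathbb P$ associated with $\mathfrak p$ and $\mathfrak c$, so that $\mathcal P/\mathcal C=\mathcal I_{Z/C}$. As in Lemma 5(d), the module $\mathfrak p$ is free over $T$. Hence $\mathfrak p_m=H^0(\mathcal P(m))$ for all $m$. Lemma 5(d) itself gives

$$H^1(\mathcal C(m))=0\quad\text{for }m\ge d-1. \tag{10}$$

A map between coherent sheaves supported on a curve is surjective on $H^1$ whenever its cokernel has finite support. By Lemma 8, this applies to $\bigoplus_{Y\neq Z}\mathcal G_Y\to\mathcal P/\mathcal C$. So for every vector bundle $\mathcal E$ on $\mathbb P$,

$$H^1(\mathcal C\otimes\mathcal E)=0\ \text{ and }\ H^1(\mathcal G_Y\otimes\mathcal E)=0\text{ for all }Y\ne Z\quad\Longrightarrow\quad H^1(\mathcal P\otimes\mathcal E)=0. \tag{11}$$

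First take $\mathcal E=\mathcal O(2d-2)$. Since $\deg N>0$, Serre duality gives $H^1(\omega\otimes N^2)=0$. By (10) and (11), $H^1(\mathcal P(2d-2))=0$. So $\mathfrak p$ has a $T$-basis in degrees at most $2d-1$. The same is true of $Q$, and the claim about the Hilbert function follows.

Now let $m\ge\max(d,2d-2)$ and take $\mathcal E=\Omega(m+1)$, where $\Omega$ is the cotangent bundle of $\mathbb P$. Since $\Omega(2)$ is globally generated, $\mathcal C\otimes\mathcal E$ is a quotient of a sum of copies of $\mathcal C(m-1)$. Its $H^1$ vanishes by (10). Next,

$$\mathcal G_Y\otimes\mathcal E=\varphi_*\big(\omega\otimes N\otimes H^{m-2d+2}\otimes(\varphi^*\Omega)(D)\big).$$

The logarithmic forms $dx_i/x_i-dx_j/x_j$, for $1\le i,j\le n$, are global sections of $(\varphi^*\Omega)(D)$. They generate it at all torus points, because the $x_i$ span $S_1$. Hence $H^1(\mathcal G_Y\otimes\mathcal E)$ is a quotient of a sum of copies of $H^1(\omega\otimes N\otimes H^{m-2d+2})$. This group is zero since $\deg N>0$ and $m\ge 2d-2$.

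By (11), $H^1(\mathcal P\otimes\Omega(m+1))=0$. Tensor the Euler sequence

$$0\to\Omega(1)\to S_1\otimes\mathcal O\to\mathcal O(1)\to0$$

with $\mathcal P(m)$. It follows that $S_1\otimes\mathfrak p_m\to\mathfrak p_{m+1}$ is onto. So $\mathfrak p$ is generated in degree at most $\max(d,2d-2)$. Lifting the generators to $\mathbb C[x_0,\mathbf x]$ and setting $x_0=1$ finishes the proof. ∎

**Corollary 10.** *Under the standing assumptions, choose any $2d\beta+1$ distinct points on the central path. Let $E_m$ be the matrix that evaluates polynomials of degree at most $m$ at these points. The kernel of $E_{\max(d+1,2d-2)}$ generates the prime ideal of the central path, and*

$$\deg Z=\operatorname{rank}E_{2d-1}-\operatorname{rank}E_{2d-2}.$$

*Proof.* We have $\deg Z\le\beta$. By Bézout's theorem, a polynomial of degree at most $2d$ that vanishes at the chosen points vanishes on $Z$. Now apply Theorem 9. ∎

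## 5. Sharpness of the Degree Bound

For generic data, degree $d+1$ suffices by Theorem 1. Special data can nearly double this, because $Z$ can meet a line component of $C$ many times.

**Proposition 11.** *For every $d\ge1$ there is a linear program (1), satisfying the standing assumptions, whose central path has a prime ideal that is not generated in degrees below $\max(d+1,2d-2)$.*

*Proof.* For $n=d+2$ and generic data, $Z$ is a plane curve of degree $d+1$. This settles $d\le3$, so let $d\ge4$. Let $G$ be a positive doubly stochastic $d\times d$ matrix whose upper left $(d-1)\times(d-1)$ block has algebraically independent entries. Write $\mathbf x=(\mathbf u,\mathbf v)$ and consider the program

$$\text{Maximize } u_1+\dots+u_d\ \text{ subject to }\ G\mathbf u+\mathbf v=\mathbf 1\text{ and }\mathbf u,\mathbf v\ge0. \tag{12}$$

If $s$ is the mean of the $u_i$, then $1-s$ is the mean of the $v_i$. Let a bar denote projection onto $\mathbf 1^\perp$ along $\mathbf 1$, and let $G_0$ be the restriction of $G$ to $\mathbf 1^\perp$. The equations of $C^\circ$ are

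$$G_0\bar{\mathbf u}=-\bar{\mathbf v},\qquad G_0^T\,\overline{\mathbf v^{-1}}=\overline{\mathbf u^{-1}}. \tag{13}$$

So the line $L=\{(s\mathbf 1,(1-s)\mathbf 1)\}$ is a component of $C$. Let $C'$ be the union of the others.

*Step 1: $C'$ is irreducible over $\mathbb Q(G)$.* Let $G_0$ vary over all complex endomorphisms of $\mathbf 1^\perp$. Consider the solutions $(G_0,\mathbf u,\mathbf v)$ of (13) with means $s$ and $1-s$, where $s\ne0,1$ and $\bar{\mathbf u},\bar{\mathbf v}\neq0$. The fiber over our matrix is dense in $C'$, so it suffices to show that this variety is irreducible.

In suitable bases, (13) prescribes one column and one row of $G_0$. The solutions $G_0$ form an affine space of dimension $(d-2)^2$ if $\langle\mathbf u^{-1},\bar{\mathbf u}\rangle+\langle\mathbf v^{-1},\bar{\mathbf v}\rangle=0$, and there are none otherwise. Put $\xi=(\mathbf u/s,\mathbf v/(1-s))$, so each half of $\xi$ sums to $d$. The condition becomes $\sum_{i=1}^{2d}1/\xi_i=2d$, which does not involve $s$. With $e=d-\xi_3-\dots-\xi_d$ and $\rho=2d-\sum_{i\ge3}1/\xi_i$, it reads

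$$\rho\,\xi_1^2-\rho e\,\xi_1+e=0.$$

The coefficients lie in the coordinate ring of $\{(\xi_3,\dots,\xi_{2d})\in(\mathbb C^*)^{2d-2}:\sum_{i>d}\xi_i=d\}$. This ring is factorial, and $e$ is a prime that does not divide $\rho$. The quadratic is irreducible by Eisenstein's criterion. Our variety is therefore an affine bundle over an irreducible base.

*Step 2: $C'$ is irreducible over $\mathbb C$.* The entries of $G$ are distinct. At the point with $\mathbf u=\mathbf e_d/G_{1d}$, the coordinates that vanish are exactly $u_1,\dots,u_{d-1},v_1$. Call them $\zeta_1,\dots,\zeta_d$. They are affine coordinates, and their coefficients in the cost are $\gamma_j=1-G_{1j}/G_{1d}$ for $j<d$ and $\gamma_d=-1/G_{1d}$. None of these is zero.

Near this point, $C^\circ$ is given by requiring that $(1/\zeta_j+h_j)/\gamma_j$ be independent of $j$, for certain regular functions $h_j$. The reciprocals $\gamma_j\zeta_j/(1+\zeta_jh_j)$ are local analytic coordinates, and $C$ is their diagonal. So we have a smooth $\mathbb Q(G)$-point of $C$ that is not on $L$. The claim follows from the fact stated before Corollary 7.

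*Step 3: $L$ meets $C'$ in at least $2d-2$ points.* In the torus, $X$ is reduced, since it is Cohen–Macaulay and (6) holds. In the coordinates $(s,\bar{\mathbf u})$, it is defined there by the $d-1$ equations on the right of (13). At a point of $L$, their derivative in $s$ is zero, and their Jacobian in $\bar{\mathbf u}$ is

$$s^{-2}\,\mathrm{Id}+(1-s)^{-2}\,G_0^TG_0 .$$

The matrix $G_0^TG_0$ has $d-1$ distinct positive eigenvalues $\lambda$. So $C$ is singular at the $2d-2$ distinct points of $L$ with $(1-s)^2=-\lambda s^2$. Since $L$ is smooth, these points lie on $C'$.

*Step 4: $C'$ contains a central path.* The first two rows of $G$ are distinct and have equal sums, so $G_{2j}>G_{1j}$ for some $j$. Near $\mathbf u=\mathbf e_j/G_{1j}$ we find a region with $\mathbf u>0$ and $v_1>0>v_2$. It misses $L$, and it is bounded because it lies in the simplex $\{\mathbf u\ge0,\ v_1\ge0\}$. Change the signs of the variables so that its closure becomes the feasible polytope. This only reflects the central curve, and the new program has $Z=C'$.

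By Step 3, every polynomial of degree below $2d-2$ that vanishes on $Z$ also vanishes on $L$. Such polynomials cannot generate the ideal of $Z$. ∎

The central path of (12) itself lies on $L$, and the program in Step 4 differs from (12) only in the signs of columns. So, unlike $\deg C$, the degree of $Z$ is not determined by the matroid of (5). We end by explaining why Theorem 6(b) gives an ideal quotient and not a list of generators like (2).

**Remark 12.** Even for a fixed combinatorial type, generators of $I(C)$ cannot always be chosen to vary continuously with the data. Join three points of the real projective plane to three others by lines $\ell_0,\dots,\ell_8$. Assume that these are distinct and that all their other intersections are double points. Choose signs so that $\{\ell_1,\dots,\ell_8\ge0,\ \ell_0\le1\}$ is a pyramid in $\mathbb R^3$, and maximize $\ell_0$ on it. Then $C$ is the cone over the finite set $\Gamma$ of analytic centers in the plane $\ell_0=1$.

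The derivations $\theta$ with $\theta(\ell_0)=0$ and $\ell_i\mid\theta(\ell_i)$ define a rank two bundle $\mathcal D$ on $\mathbb P^2$ with determinant $\mathcal O(-8)$. The map $\theta\mapsto\sum_{i\ge1}\theta(\ell_i)/\ell_i$ sends $\mathcal D$ onto $\mathcal I_\Gamma(-1)$. Away from the nine lines this is Lemma 3(c). At a point $\mathbf p$ of their union, lying on $m$ of $\ell_1,\dots,\ell_8$, use the constant field $\mathbf p$ if $\ell_0(\mathbf p)=0$, and the Euler field minus $\ell_0\mathbf p/\ell_0(\mathbf p)$ otherwise. These give the non-zero values $8-m$ and $m$. The kernel is thus $\mathcal O(-7)$, and $H^0(\mathcal I_\Gamma(4))\cong H^0(\mathcal D(5))$.

Extending an example of Ziegler, Dimca and Sticlaru [8, Corollary 1.7 and Theorem 1.8] show that the least degree of a non-zero section of $\mathcal D$ is five if the six points lie on a smooth conic, and six if they lie on no conic. So the homogeneous ideal $I(C)$ contains a non-zero quartic in the first case and none in the second. Continuously varying generators would extend that quartic to all nearby configurations.

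## References

[1] D. Bayer and J. Lagarias: The nonlinear geometry of linear programming. II. Legendre transform coordinates and central trajectories, *Trans. Amer. Math. Soc.* **314** (1989) 527–581.

[2] B. Betti, V. Borovik and S. Telen: Proudfoot–Speyer degenerations of scattering equations, arXiv:2410.03614.

[3] M. Brion and M. Vergne: Arrangement of hyperplanes. I. Rational functions and Jeffrey–Kirwan residue, *Ann. Sci. École Norm. Sup.* **32** (1999) 715–741.

[4] M. Chardin and B. Ulrich: Liaison and Castelnuovo–Mumford regularity, *Amer. J. Math.* **124** (2002) 1103–1124.

[5] D. Cohen, G. Denham, M. Falk and A. Varchenko: Critical points and resonance of hyperplane arrangements, *Canad. J. Math.* **63** (2011) 1038–1057.

[6] J. De Loera and B. Sturmfels: The central path in linear programming, working notes.

[7] J. De Loera, B. Sturmfels and C. Vinzant: The central curve in linear programming, *Found. Comput. Math.* **12** (2012) 509–540.

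[8] A. Dimca and G. Sticlaru: From Pascal's theorem to the geometry of Ziegler's line arrangements, arXiv:2312.11928.

[9] L. Gruson, R. Lazarsfeld and C. Peskine: On a theorem of Castelnuovo, and the equations defining space curves, *Invent. Math.* **72** (1983) 491–506.

[10] S. Hoşten, I. Shankar and A. Torres: The degree of the central curve in semidefinite, linear, and quadratic programming, *Le Matematiche* **76** (2021), arXiv:2011.15115.

[11] M. Kummer and C. Vinzant: The Chow form of a reciprocal linear space, *Michigan Math. J.* **68** (2019) 831–858.

[12] N. Proudfoot and D. Speyer: A broken circuit ring, *Beiträge Algebra Geom.* **47** (2006) 161–166.

[13] A. Varchenko: Critical points of the product of powers of linear functions and families of bases of singular vectors, *Compositio Math.* **97** (1995) 385–401.

[14] A. Varchenko: Bethe ansatz for arrangements of hyperplanes and the Gaudin model, *Mosc. Math. J.* **6** (2006) 195–210.

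[15] T. Zaslavsky: *Facing up to Arrangements: Face-Count Formulas for Partitions of Space by Hyperplanes*, Mem. Amer. Math. Soc. **154**, 1975.
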